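# THE MEMORY OF ROLE PREDICTION ON INCIDENCE STREAMS WITH UNKNOWN KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A node that joins a persistent hyperedge may repeat a role it held with a current member, or follow its own Markov kernel. A finite incidence state is known to suffice for Bayes prediction when repetition is absent or the kernels are known. We settle the remaining case. For every prior on the kernels and the repetition probability, it suffices to add one counter and one histogram of fractions per node. For Dirichlet kernels and a known repetition probability, we then determine how many bits a predictor must keep beyond the node and pair states. After $T$ repeated contacts, exact prediction with $q$ roles takes $(2.45\ldots+o(1))(qT)^{2/3}$ bits, and a fixed number of counters if hyperedge sizes are bounded. For excess log-loss $2^{-p}$ we prove upper and lower bounds that match up to constant factors, simultaneously in $T$, $p$ and the hyperedge size, for both deterministic and randomized predictors. In particular, $\Theta(p^3)$ bits are necessary and sufficient for a randomized predictor on histories of arbitrary length.

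## 1 INTRODUCTION

Discussion threads, teams and committees gain members over time, and each member takes a role. The role reflects both habit and company: a user may answer a question because she usually answers, or because she answered the same people before. Anonymous (2026) model such data as a stream of incidence records. With probability $\omega$, a joining node $v$ copies the role it last held with a previously met member. Otherwise it draws from a personal transition kernel $K_v$. Their main result (Proposition 2) is that a finite *incidence state* determines the Bayes predictions of joins, roles and departures.

That result requires either $\omega=0$ with Dirichlet kernels, or known kernels. It therefore omits the case in which a learner must separate habit from company. The authors simulate this case, and they remark in their Appendix A that its state ceases to be finite-dimensional, since the posterior mixes over the hidden cause of every past role.

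Two questions remain: which statistic is sufficient in this case, and how much memory any predictor needs, whether or not it stores that statistic.

The first has a short answer. Apart from the transition it makes, a join affects the posterior of the kernel only through one fraction, the share of previously met members who suggested the role that was taken. A histogram of these fractions is sufficient, and it is finite whenever hyperedge sizes are bounded. The second question takes most of the work. Large denominators cost many contacts, nearby fractions are hard to distinguish, and each dyadic range of fractions carries separate information. The optimal memory reflects all three effects.

We make three contributions.

- We extend the sufficiency theorem to every prior on $\omega$ and the kernels, and we identify the minimal statistic for Dirichlet kernels (Theorem 1).
- We find the memory of exact prediction, with sharp leading constants for fixed and for unrestricted hyperedge sizes (Theorem 2).
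- We find the memory of approximate prediction up to constant factors, for deterministic and randomized predictors (Theorem 3). The lower bounds hold even if all node and pair states can be read for free.

## 2 RELATED WORK

**States for event streams.** Exponential decay gives self-exciting processes a Markov state (Oakes, 1975). Anonymous (2026), the closest work, combine this with Dirichlet conjugacy. They also give a counting bound on the memory needed to recall pair-last roles (their Proposition 3). We grant those roles to the predictor and measure what is still missing. Feng et al. (2026) define a predictive dimension for dynamic graphs relative to a family of representations, whereas our bounds count bits and cover all representations.

**Mixture posteriors.** Exact analyses of mixtures expand the posterior over latent allocations (Robert & Mengersen, 2010; D'Angelo & Flammarion, 2026). Huggins et al. (2017) obtain approximate sufficient statistics from polynomial expansions of a log-likelihood. Our sketch uses this idea on dyadic ranges, as multipole methods do (Greengard & Rokhlin, 1987), with randomized counters in the spirit of Morris (1978). Hayashi & Tan (2016) find the code length of approximate sufficient statistics for independent samples. The posterior mean we track is an instance of the Dirichlet universal portfolio (Cover & Ordentlich, 1996). Jouanne et al. (2026) attain that portfolio's order of regret with a number of real registers independent of the horizon. Their guarantee concerns cumulative loss, while ours concerns each Bayes prediction.

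**Counting and lower bounds.** We count histograms by the method of Sinai (1994) for convex lattice chains, where the exponent $2/3$ and the ratio $\zeta(3)/\zeta(2)$ also appear (Vershik, 1994; Bárány, 1995). Isolating the first nonzero term of an integer sequence with a peaked polynomial follows Borwein et al. (1999). Our polynomial adapts the Chebyshev-product construction of Sherstov (2018), whose degree bound goes back to Buhrman et al. (1999), to unevenly spaced points. The deterministic lower bound uses the potential function of Wang (2024) for approximate counting. We prove the versions of these tools that we need.

## 3 INCIDENCE STREAMS WITH UNKNOWN ROLE KERNELS

**Records and state.** We use the setting of Anonymous (2026). A history is a finite sequence of time-stamped records in which nodes join or leave hyperedges. Joins have distinct times and carry roles in $\{1,\dots,q\}$, with $q\ge2$. Two nodes *meet* when one joins a hyperedge that holds the other. The incidence state has the following parts.

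- *Node:* exponentially discounted counts of the node's records per role, its last role $c_v^{\rm last}$ (initially 1), and its transition counts $\mathbf A_v(c,b)$.
- *Pair:* plain and discounted counts of meetings, the time of the last meeting, and the *pair-last* role $c^{\rm last}_{v|u}$ that $v$ held when it last met $u$.
- *Hyperedge and incidence:* functions of the records on that hyperedge, including its current members.

**The process.** Join intensities are positive. They and the leave probabilities are known functions of the incidence state, and the law of the edit times does not involve the role parameters. Suppose that $v$ joins with last role $c$, that it has met $m$ of the current members, and that $j(b)$ of these have $c^{\rm last}_{v|u}=b$. It takes role $b$ with probability

$$
K_v(c,b)\quad\text{if }m=0,\qquad \omega\,\frac{j(b)}m+(1-\omega)K_v(c,b)\quad\text{if }m\ge1. \tag{1}
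$$

Under the *standard prior*, $\omega\in(0,1)$ is known and all kernel rows are independent with law $\Pi=\mathrm{Dirichlet}(\alpha\mathbf 1)$, $\alpha>0$, on the simplex $\Delta$. Put $\rho=\omega/(1-\omega)$. Role predictions do not depend on the numbers of nodes and hyperedges, so we leave these unrestricted. An *opening* is a join into a new, empty hyperedge.

**Predictors.** Fix $v$. A history is *$(T,D)$-bounded* if every join of $v$ has $m\le D$ and these values of $m$ sum to at most $T$. Thus $T\ge1$ bounds the repeated contacts, and $D\in\{1,2,\dots,\infty\}$. Hyperedges of size at most $D+1$ ensure $m\le D$.

At each record or query, a predictor has a free *view*: all node states, all pair states, and the states of the hyperedge concerned and of its incidences. It also keeps a memory with $W$ possible values. Updates and outputs are arbitrary functions of the memory, the view, and the current record or query with its index. A randomized predictor may also toss coins.

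**Accuracy.** Under the standard prior, a predictor has *accuracy $p$* if, after every $(T,D)$-bounded history and at every role query of $v$,

$$
\mathbb E\,\mathrm{KL}(\text{Bayes predictive}\,\|\,\text{output})\le2^{-p}.
$$

The expectation is over the predictor's coins, so the left side is its conditional excess log-loss. Let $S_{\rm det}(T,D,p)$ and $S_{\rm ran}(T,D,p)$ be the least $\log W$ for deterministic and randomized predictors. Let $S_{\rm ex}(T,D)$ be the least $\log W$ for deterministic predictors with no error.

Throughout, $\log$ has base 2. Constants $C,C_1,\dots$, and those implicit in $\lesssim$ and $\asymp$, depend only on $q,\alpha,\omega$.

## 4 WHAT A ROLE PREDICTOR MUST KEEP, AND WHAT IT COSTS

All proofs are in Appendix A.

### 4.1 A MINIMAL SUFFICIENT STATE

The *share* of a join with role $b$ is $r=j(b)/m$, or $0$ if $m=0$. For rational $r\in(0,1]$, let $N_v(c,b,r)$ count the joins of $v$ with transition $c\to b$ and share $r$. We call $N_v$ the *share spectrum*. Let $n_v^+$ count the joins of $v$ with $m\ge1$.

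**Theorem 1 (Sufficiency of the share spectrum).**

*(i) For every joint prior on $\omega$ and the kernels, the incidence state together with $(N_v,n_v^+)_v$ determines the Bayes predictives of who joins, which role is taken and who leaves.*

*(ii) Under the standard prior, the role predictive is (1) with $K_v(c,\cdot)$ replaced by the mean of the law*

$$
P(dx)\propto\prod_b\Big[x_b^{\mathbf A_v(c,b)}\prod_r\big(1+\rho r/x_b\big)^{N_v(c,b,r)}\Big]\Pi(dx). \tag{2}
$$

*(iii) Under the standard prior, two histories with the same $c_v^{\rm last}$ give the same predictions along every continuation by openings of $v$ if and only if they have the same $(\mathbf A_v,N_v)$.*

Part (i) covers both cases of the earlier theorem, as well as unknown $\omega$ and hierarchical priors. To see the effect of a share, take $q=2$, $\alpha=1$ and $\omega=1/2$. After one transition $1\to1$ with share $r$, the posterior mean of $K_v(1,1)$ is $(2+3r)/(3+6r)$. A role that could have been copied is weaker evidence of habit.

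### 4.2 THE MEMORY OF EXACT PREDICTION

Let $\Phi(D)=\sum_{m\le D}\varphi(m)\sim3D^2/\pi^2$, where $\varphi$ is Euler's function. This is the number of fractions in $(0,1]$ with denominator at most $D$. Define

$$
d=\min\{D,\lfloor T^{1/3}\rfloor\},\qquad H=d^2\log(2T/d^3).
$$

**Theorem 2 (Exact memory).** *For all $T$ and $D$, $S_{\rm ex}(T,D)\asymp H$. Moreover, as $T\to\infty$:*

*(i) for fixed finite $D$, $\;S_{\rm ex}(T,D)=q^2\Phi(D)\log T+O_{q,D}(1)$;*

*(ii) without a size bound,*

$$
S_{\rm ex}(T,\infty)\sim\frac3{\ln2}\Big(\frac{\zeta(3)}{4\zeta(2)}\Big)^{1/3}(qT)^{2/3}.
$$

The remark that the state is not finite-dimensional therefore fails for bounded hyperedges, where $q^2\Phi(D)$ extra counters suffice. For unrestricted hyperedges it holds in a quantitative form, since the memory grows as a power of $T$.

### 4.3 THE MEMORY OF APPROXIMATE PREDICTION

**Theorem 3 (Memory at a given accuracy).** *There is a constant $p_0$ such that, for all $T$, $D$ and $p\ge p_0$, with $B=p(p+\log T)$,*

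$$
S_{\rm det}(T,D,p)\asymp B\,\min\Big\{p,\ \log\Big(1+\frac HB\Big)\Big\}, \tag{3}
$$

$$
S_{\rm ran}(T,D,p)\asymp p^2\min\Big\{p,\ \log\Big(1+\frac{\min\{H,pd^2\}}{p^2}\Big)\Big\}. \tag{4}
$$

*A single randomized predictor with $O(p^3)$ bits has accuracy $p$ on all histories.*

Table 1: Optimal memory in bits, up to constant factors, for $D=\infty$ and large $T$.

| Accuracy | Deterministic | Randomized |
|---|---|---|
| $p_0\le p\le\log T$ | $p^2\log T$ | $p^3$ |
| $\log T\le p\le T^{1/3}$ | $p^2\log(2T/p^3)$ | $p^2\log(2T/p^3)$ |
| $p\ge T^{1/3}$ | $T^{2/3}$ | $T^{2/3}$ |

Table 1 shows two transitions. Randomization saves more than a constant factor exactly when $p=o(\log T)$. From $p=T^{1/3}$ onward, approximation is as costly as exact prediction, up to a constant.

For the lower bounds we write a vector of counts into the spectrum without leaving a trace in any node or pair state. Later openings steer the posterior to a chosen point, where the prediction reveals one value of a rational function of those counts. Sufficiently accurate values of this function determine the counts.

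## 5 THE SPECTRUM SKETCH

The following predictor attains the upper bounds in Theorem 3. Put

$$
\varepsilon=2^{-p}/(2q),\qquad\gamma=\varepsilon^{C_1},\qquad J=\lceil\log(4(1+\rho)/\gamma^2)\rceil\asymp p,
$$

where $C_1$ is the constant of Lemma 2.

**Scatter.** At a join of $v$, compute its share from the view. Shares at most $2^{-J}$ are treated as zero. Every other share belongs to a *scale* $I_i=(2^{-i-1},2^{-i}]$ with $0\le i<J$. For a row $c$ with total $A=\sum_b\mathbf A_v(c,b)\ge1$, define the moments

$$
M_{b,i,h}=\frac1A\sum_{r\in I_i}N_v(c,b,r)(1-2^ir)^h,\qquad0\le h\le J,
$$

with $0^0=1$.

**Store.** Each scale uses the cheapest of the following representations, chosen in advance. The third is available only to randomized predictors.

- *List.* Store the restriction of $N_v$ to $I_i$ exactly.
- *Sums.* Store the sums $AM_{b,i,h}$, with each term rounded down to a multiple of $\sigma=\gamma/(CJ^3)$.
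- *Averages.* Store each moment as a running average $Y$. At the $t$-th join in its row, with new term $\xi\in[0,1]$ (possibly zero), round $Y+(\xi-Y)/t$ randomly and without bias to an adjacent multiple of $\eta=2^{-\lceil Cp\rceil}$. The view supplies $t$. If $I_i$ has fewer than $J$ fractions with denominator at most $D$, average the indicators of the pairs $(b,r)$ instead, and compute the moments from those.

**Readout.** Let $\widehat M$ be the resulting estimates for the row $c=c_v^{\rm last}$. On $\Delta_\gamma=\{x\in\Delta:\min_bx_b\ge\gamma\}$ define

$$
\widehat L(x)=\sum_b\frac{\mathbf A_v(c,b)}A\ln x_b+\sum_b\sum_{i<J}\Big[\widehat M_{b,i,0}\ln\Big(1+\frac{\rho2^{-i}}{x_b}\Big)-\sum_{h=1}^J\frac{\widehat M_{b,i,h}}h\Big(\frac{\rho2^{-i}}{x_b+\rho2^{-i}}\Big)^h\Big]. \tag{5}
$$

Take the mean of the law proportional to $\exp(A\widehat L)\,\Pi$ on $\Delta_\gamma$, or the uniform vector if $A=0$. Substitute it for $K_v(c,\cdot)$ in (1) to obtain a distribution $Q$. Output $(Q+\varepsilon\mathbf 1)/(1+q\varepsilon)$.

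## 6 CONCLUSION

The share spectrum completes the incidence state when copying and unknown kernels occur together. Theorems 2 and 3 give the memory this requires, from a fixed small error to exact prediction. They treat $q$, $\alpha$ and a known $\omega$ as constants, and they concern the worst history. The memory needed on average under a given join process, and the optimal memory when $\omega$ is unknown, remain open.

## A PROOFS

We write $\operatorname{den}r$ for the reduced denominator of $r$. The constant $C$ may change from line to line.

### A.1 SUFFICIENCY AND MINIMALITY

**Theorem 1.** (i) The only factors of the likelihood that involve the role parameters are the probabilities (1). In particular, the information that $v$ is about to join does not change their posterior. The role factors of $v$ multiply to

$$
(1-\omega)^{n_v^+-|N_v|}\prod_{c,b}\Big[K_v(c,b)^{\mathbf A_v(c,b)-\sum_rN_v(c,b,r)}\prod_r\big(\omega r+(1-\omega)K_v(c,b)\big)^{N_v(c,b,r)}\Big], \tag{6}
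$$

where $|N_v|$ is the total count. The stated statistics thus determine the posterior. The role predictive is the posterior mean of (1), whose other inputs are in the incidence state. The join and leave conditionals are functions of that state and do not involve the role parameters.

(ii) For known $\omega$, the prior and (6) factor over nodes and rows. This gives (2).

(iii) Equal statistics give equal predictions by (ii). Conversely, the predictions along all sequences of openings determine the law of a role sequence generated by drawing $K_v$ from its posterior and running that chain. Almost surely all entries of $K_v$ are positive, so the empirical transition frequencies converge to $K_v$. Hence the two posteriors agree, and the two polynomials (6) in $K_v$ are proportional.

Their factors are, up to constants, the affine functions $K_v(c,b)+\rho r$ with $r\ge0$. These are pairwise non-proportional on the product of simplices. Factors with the same $(c,b)$ have different zeros, and different rows use different variables. For $q\ge3$, different entries of one row have independent linear parts. For $q=2$, the zeros $x_1=-\rho r$ and $x_1=1+\rho r'$ differ. Unique factorization now identifies all exponents, and hence $N_v$ and $\mathbf A_v$. ∎

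### A.2 EXACT MEMORY

The spectrum of a $(T,D)$-bounded history uses denominators at most $D$, and its *weight* $\sum N_v(c,b,r)\operatorname{den}r$ is at most $T$. Put $f(t)=-\ln(1-e^{-t})=\sum_{h\ge1}e^{-ht}/h$.

**Lemma 1 (Spectra on one scale).** *The number of possible restrictions of such a spectrum to $I_i$ has logarithm $\lesssim2^{-i/3}H$.*

*Proof.* At most $2^{-i}m$ fractions in $I_i$ have denominator $m$. For $s>0$, bound the indicator of weight at most $T$ by $\exp(s(T-\text{weight}))$ and sum. The natural logarithm of the count is at most

$$
sT+q^22^{-i}\sum_{m\le D}mf(sm).
$$

Suppose $d<D$, so that $T\le8d^3$. Since $\sum_mme^{-tm}\le t^{-2}$, the last sum is at most $\zeta(3)/s^2$. Taking $s=2^{-i/3}/d$ gives $O(2^{-i/3}d^2)$.

Suppose $d=D$. We have $f(t)\le\ln(1+1/t)$, and $m\ln(1+1/(sm))$ increases with $m$. The sum is therefore at most $d^2\ln(1+1/(sd))$. Taking $s=2^{-i}d^2/T$ gives $O(2^{-i}(i+1)H)$. ∎

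**Blocks.** For roles $c,b$ and integers $m\ge1$ and $0\le j\le m$, the *block* $(c,b,m;j)$ uses new nodes $u_1,\dots,u_m$, new hyperedges, and a fixed role $b'\ne b$. Its records are as follows.

1. For each $l\le m$, $v$ opens two hyperedges, with roles $b$ and $b'$. Then $u_l$ joins, with role 1, the first if $l\le j$ and the second otherwise.
2. The node $v$ opens another hyperedge with role $c$.
3. The nodes $u_1,\dots,u_m$ join one new hyperedge with role 1. Then $v$ joins it with role $b$.

The last join has transition $c\to b$, has $m$ repeated contacts, and has share $j/m$. The other $2m+1$ joins of $v$ are openings. All hyperedges have size at most $m+1$. We place the records at any fixed increasing sequence of times. Each record then has positive conditional density under the process.

The *skeleton* of a sequence of blocks is its sequence of triples $(c,b,m)$. The times and roles of each node's records do not depend on $j$, and neither do the meeting times of any pair. Step 3 overwrites the pair-last roles. Thus, at the end of a block, all node and pair states are determined by the skeleton. The hyperedges of a block are never used again. This gives the

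> **Cut property.** For a fixed skeleton, the views in later blocks and later openings do not depend on the numerators of completed blocks. These numerators affect the predictor only through its memory.

**Theorem 2.** Storing $N_v$ is exact by Theorem 1(ii). Summing Lemma 1 over $i\ge0$ gives $S_{\rm ex}\lesssim H$. The reverse inequality follows by letting $p\to\infty$ in the lower bound (4), which Appendix A.4 proves independently.

By the cut property and Theorem 1(iii), an exact predictor must have different memories after two block sequences with the same skeleton and different spectra.

(i) There are at most $(T+1)^{q^2\Phi(D)}$ spectra. For the lower bound, use $R=\lfloor T/(q^2D^3)\rfloor$ blocks for each $(c,b,r)$ with $\operatorname{den}r\le D$. Each has $m=\operatorname{den}r$ and numerator $rm$ or $0$. Since $\Phi(D)\le D^2$, these histories are $(T,D)$-bounded. They share a skeleton and realize $(R+1)^{q^2\Phi(D)}$ spectra.

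(ii) Let $\mathcal N(T)$ be the number of spectra of weight at most $T$. Realize each by blocks with reduced fractions, sorted by $(c,b,m)$. The number of sorted skeletons is at most

$$
\exp\Big(sT+q^2\sum_mf(sm)\Big)\le\exp\big(sT+q^2\zeta(2)/s\big).
$$

With $s=T^{-1/2}$, the pigeonhole principle gives

$$
\log\mathcal N(T)-O(\sqrt T)\le S_{\rm ex}(T,\infty)\le\log\mathcal N(T).
$$

Put $\kappa=q^2\zeta(3)/\zeta(2)$, and give each spectrum the probability $\exp(-s\cdot\text{weight})/Z(s)$. Its entries are then independent geometric variables. Partial summation from $\Phi(x)\sim x^2/(2\zeta(2))$ shows that, as $t\to0$,

$$
\sum_m\varphi(m)e^{-tm}\sim\frac1{\zeta(2)t^2},\qquad\sum_mm\varphi(m)e^{-tm}\sim\frac2{\zeta(2)t^3}.
$$

Also $\sum_mm^le^{-tm}\lesssim t^{-l-1}$ for $l=1,2,3$ and all $t>0$. Expanding $f$ and its derivatives and using dominated convergence, we get, as $s\to0$,

$$
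\ln Z(s)=q^2\sum_m\varphi(m)f(sm)\sim\frac\kappa{s^2},\qquad\mathbb E[\text{weight}]\sim\frac{2\kappa}{s^3},\qquad\operatorname{Var}[\text{weight}]=O(s^{-4}).
$$

The bound $\ln\mathcal N(T)\le sT+\ln Z(s)$ at $s=(2\kappa/T)^{1/3}$ gives $\ln\mathcal N(T)\le(3(\kappa/4)^{1/3}+o(1))T^{2/3}$.

Conversely, fix a small $\delta>0$ and take $s=(2\kappa/((1-\delta)T))^{1/3}$. By Chebyshev's inequality, the weight lies in $[(1-2\delta)T,T]$ with probability tending to one. Hence $\ln\mathcal N(T)\ge(1-2\delta)sT+\ln Z(s)-o(1)$. Letting $\delta\to0$ gives the same constant. ∎

### A.3 UPPER BOUNDS FOR APPROXIMATE PREDICTION

Let a row contain $A\ge1$ joins, with roles $b_s$ and shares $r_s$. Its posterior (2) is $P\propto\exp(AL)\,\Pi$, where

$$
L(x)=\frac1A\sum_{s=1}^A\ln(x_{b_s}+\rho r_s).
$$

The next lemma shows that the precision needed for $L$ does not depend on $A$.

**Lemma 2 (Stability of the mean).** *There is a constant $C_1$ with the following property. Let $0<\varepsilon\le1/2$ and $\gamma=\varepsilon^{C_1}$, and suppose $|\widehat L-L|\le\gamma$ on $\Delta_\gamma$. Then the means of $P$ and of $\widehat P\propto\exp(A\widehat L)\mathbf 1_{\Delta_\gamma}\Pi$ differ by at most $\varepsilon$ in each coordinate.*

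*Proof.* Let $L$ attain its maximum $L^*$ at $x^*$. For $0<\delta\le q^{-3}$ put $G_\delta=\{L\ge L^*-\delta\}$. We first show that $G_\delta$ has diameter $O(\delta^{1/3})$.

Let $w_b$ be the fraction of joins with $b_s=b$. For $x,x'\in G_\delta$, strong concavity of the logarithm gives

$$
L^*\ge L\Big(\frac{x+x'}2\Big)\ge L^*-\delta+\frac1{8(1+\rho)^2}\sum_bw_b(x_b-x_b')^2.
$$

This handles the coordinates with $w_b\ge\delta^{1/3}$. If $w_b<\delta^{1/3}$, move mass $x_b/2$ to a coordinate of weight at least $1/q$. The change in $L$ is at least $x_b/(2q(1+\rho))-w_b\ln2$ and at most $\delta$. So $x_b\lesssim\delta^{1/3}$ throughout $G_\delta$, which proves the claim.

Next we use the shrinking argument of Blum & Kalai (1999). For $0<\lambda\le1/4$, let

$$
U_\lambda=(1-2\lambda)x^*+\lambda\mathbf 1/q+\lambda\Delta\ \subseteq\ \Delta_{\lambda/q}.
$$

On $U_\lambda$ we have $L\ge L^*+\ln(1-2\lambda)\ge L^*-4\lambda$. Its relative volume is $\lambda^{q-1}$ and its coordinates are at least $\lambda/q$, so $\Pi(U_\lambda)\ge\lambda^C$.

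Take $\delta=(\varepsilon/C')^3$ with $C'$ large, so that $G_\delta$ has diameter at most $\varepsilon/4$. Take $C_1$ large enough that $\gamma\le\delta/(16q)$.

If $A\ge\delta^{-2}$, bound both normalizing constants from below on $U_{\delta/16}$. Each of $P$ and $\widehat P$ gives the complement of $G_\delta$ mass at most

$$
(16/\delta)^C\exp\big(-A(\delta-\delta/4-2\gamma)\big)\le(16/\delta)^C\exp(-1/(2\delta))\le\varepsilon/4,
$$

for $C'$ large. Both means are then within $\varepsilon/2$ of $x^*$.

If $A<\delta^{-2}$, use $U_{1/(4A)}$ to get $dP/d\Pi\le e(4/\delta^2)^C$. The Beta marginals of $\Pi$ give $\Pi(\Delta\setminus\Delta_\gamma)\lesssim\gamma^\alpha$. The density ratio of $\widehat P$ to $P(\cdot\mid\Delta_\gamma)$ lies between $\exp(-2A\gamma)$ and $\exp(2A\gamma)$. So the total variation distance between $P$ and $\widehat P$ is $O(\delta^{-2C}\gamma^\alpha+\delta^{-2}\gamma)$, which is at most $\varepsilon$ for $C_1$ large. ∎

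**Theorem 3, upper bounds.** *Accuracy.* For $r\in I_i$ we have $0\le1-2^ir<1/2$ and

$$
\ln\Big(1+\frac{\rho r}x\Big)=\ln\Big(1+\frac{\rho2^{-i}}x\Big)-\sum_{h\ge1}\frac{(1-2^ir)^h}h\Big(\frac{\rho2^{-i}}{x+\rho2^{-i}}\Big)^h.
$$

Truncation at $h=J$ costs at most $2^{-J}\le\gamma/4$. For $x\ge\gamma$, discarding a share $r\le2^{-J}$ costs at most $\rho2^{-J}/\gamma\le\gamma/4$. Formula (5) contains $O(J^2)$ moments, with coefficients $O(J)$ on $\Delta_\gamma$. Hence $|\widehat L-L|\le\gamma$ there whenever every moment has error at most $\sigma=\gamma/(CJ^3)$. Lists and sums always meet this condition.

For an average, let $\chi_t$ be the rounding error at step $t$. It has conditional mean zero. The unrounded value is within $1/t$ of the previous grid point, so the conditional variance is at most $\eta/t$. After $A$ steps the error of the average is $A^{-1}\sum_{t\le A}t\chi_t$, whose variance is at most $\eta$. By Chebyshev's inequality, all $O(J^2)$ averages have error at most $\sigma/J$, except with probability $O(J^4\eta/\sigma^2)$. This tolerance also covers the scales that average indicators.

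When the moments are accurate, Lemma 2 shows that the output is at least $1/(1+q\varepsilon)$ times the Bayes predictive in each coordinate. The divergence is then at most $q\varepsilon=2^{-p}/2$. In all cases it is at most $\ln((1+q\varepsilon)/\varepsilon)=O(p)$. A large enough constant in $\eta=2^{-\lceil Cp\rceil}$ therefore gives accuracy $p$.

*Memory.* On scale $i$, a list costs $O(2^{-i/3}H)$ bits by Lemma 1. Sums cost $O(B)$ bits, because each of the $O(p)$ sums takes at most $T/\sigma+1$ values. Averages cost $O(\min\{p^2,2^{-i}pD^2\})$ bits, because $I_i$ has at most $2^{-i}D^2$ admissible fractions. For all $X,Y>0$,

$$
\sum_{i<J}\min\{Y,2^{-i/3}X\}\lesssim Y\min\{J,\log(1+X/Y)\}.
$$

Taking $(X,Y)=(H,B)$ gives the upper bound in (3). Taking $(X,Y)=(\min\{H,pD^2\},p^2)$ gives the upper bound in (4), since either $d=D$ or $H\le4d^2$. Using averages of moments on every scale requires no knowledge of $T$ or $D$ and costs $O(p^3)$ bits. ∎

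### A.4 LOWER BOUNDS FOR APPROXIMATE PREDICTION

**Lemma 3 (Separated fractions).** *For an integer $d\ge1$ and reals $n,p\ge1$, there is a set $\Gamma\subset[2^{-p},1]$ of fractions with denominators at most $\min\{d,2^p\sqrt n\}$, whose logarithms differ pairwise by at least $1/n$, such that*

$$
|\Gamma|\gtrsim n\min\{p,\log(1+d^2/n)\}.
$$

*Proof.* Put $m=\lfloor\min\{d,\sqrt n\}\rfloor$ and $h=\lfloor\min\{p-1,\log(d/m)\}\rfloor$. Let

$$
\Gamma=\{2^{-i}r:\ 0\le i\le h,\ \ 1/2<r\le1,\ \operatorname{den}r\le m\}.
$$

The range and the denominators are as required. If $m\ge2$, distinct fractions in $[1/2,1]$ with denominators at most $m$, including both endpoints, differ by at least $m^{-2}\ge1/n$. So do their logarithms. If $m=1$, the logarithms of the elements of $\Gamma$ are distinct integers.

The symmetry $r\mapsto1-r$ gives $|\Gamma|\ge(h+1)\Phi(m)/2\gtrsim(h+1)m^2$. If $n\ge d^2$, then $m^2=d^2\gtrsim n\log(1+d^2/n)$. Otherwise $m^2\ge n/4$ and $h+1\ge\frac12\min\{p,1+\log(d/\sqrt n)\}$. ∎

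**The hard histories.** Take $\Gamma$ from Lemma 3 with $n\le p^2$, and put $k=|\Gamma|$. Then $k\le\min\{d^2,np+1\}$. A history consists of $R$ *rounds*. Each round contains, in a fixed order, one block $(1,1,\operatorname{den}r;j)$ for each $r\in\Gamma$. The block is either *on*, with share $r$, or *off*, with share $0$. Let $z\in\{0,\dots,R\}^\Gamma$ count the blocks that are on.

These histories share a skeleton and have at most $Rd^3$ repeated contacts. The number $n_0$ of joins of $v$ satisfies $n_0\le4Rk2^p\sqrt n\le R2^{Cp}$. Define

$$
y_r=\frac{\rho r}{1+\rho r}\in[\omega2^{-p},1),\qquad F_z(o)=\sum_{r\in\Gamma}z_r\frac{y_r}{o+y_r}.
$$

The derivative of $\ln y_r$ with respect to $\ln r$ is at least $1/(1+\rho)$. So the numbers $\ln y_r$ differ pairwise by at least $1/\nu$, where $\nu=2(1+\rho)n$.

**Lemma 4 (Probing by openings).** *Let $0<\delta\le1$ and $o\in[\delta,2]$. There are a continuation by openings and numbers $a$ and $0<\Lambda\lesssim n_0\delta^{-4}$, all independent of $z$, such that the Bayes probability $\mu$ of role 1 at one further opening satisfies*

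$$
|a-\Lambda\mu-F_z(o)|\le\delta n_0.
$$

*Proof.* Put $t=o/(1+o)\in[\delta/2,2/3]$ and $A=\lceil Cn_0\delta^{-4}\rceil$ with $C$ large. The last role of $v$ is 1. An opening with role 1 increments $\mathbf A_v(1,1)$. Two openings with roles $2,1$ increment $\mathbf A_v(1,2)$ and no other entry of row 1. Since $\lfloor tA\rfloor$ and $A-\lfloor tA\rfloor$ exceed $n_0$, we can make row 1 have total $A$ and first entry $\lfloor tA\rfloor$, ending in role 1.

Put $a=\alpha+\lfloor tA\rfloor$ and $\Lambda=q\alpha+A$. By (2), the posterior density of $x=K_v(1,1)$ is

$$
\psi(x)\propto x^{a-1}(1-x)^{\Lambda-a-1}\prod_r(1+\rho r/x)^{z_r},
$$

and $\mu=\mathbb Ex$. The function $x(1-x)\psi(x)$ vanishes at both endpoints, because $\sum_rz_r\le n_0<a<\Lambda$. Integrating its derivative gives

$$
a-\Lambda\mu=\sum_rz_r\,\mathbb E\,g_r(x),\qquad g_r(x)=\frac{(1-x)\rho r}{x+\rho r}.
$$

Direct calculation gives $g_r(t)=y_r/(o+y_r)$ and

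$$
|g_r(x)-g_r(t)|\le(1+1/t)|x-t|\le4|x-t|/\delta.
$$

Expanding the product shows that $\psi$ is a mixture of the laws $\mathrm{Beta}(a-i,\Lambda-a)$ with $0\le i\le n_0$. Each has mean $t+O(n_0/A)$ and variance $O(1/A)$. Hence $\mathbb E|x-t|\le\delta^2/4$ for $C$ large, and the lemma follows. ∎

By the cut property, the predictor's run on this continuation can be simulated from its memory after round $R$ alone. Let $\widehat\mu$ be its output for role 1, and put $\widehat F(o)=a-\Lambda\widehat\mu$. At accuracy $p'$, Pinsker's and Jensen's inequalities give $\mathbb E|\widehat\mu-\mu|\le2^{-p'/2}$. Choose $\delta=2^{-C'p}$ with $C'$ large. We conclude that for every constant $C_2$ there is a constant $C_3\ge1$ such that accuracy $C_3p$ implies

$$
\mathbb E\,|\widehat F(o)-F_z(o)|\le R\,2^{-C_2p}\qquad\text{for all }o\in[\omega2^{-p},2]. \tag{7}
$$

The next two lemmas recover $z$ from such estimates. The first uses the integrality of $z$.

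**Lemma 5 (A peaked rational function).** *Let $\ell$ be an integer with $1\le\ell\le\nu$. Let $Y\subset(0,\infty)$ be finite, with natural logarithms that differ pairwise by at least $1/\nu$, and let $y_0\in Y$. There is a function $\Psi(y)=\sum_i\lambda_i\,y/(o_i+y)$ with $O(\sqrt{\nu\ell})$ terms and $o_i\in[y_0,2y_0]$ such that*

$$
\Psi(y_0)=1,\qquad\sum_{y\in Y,\ y<y_0}|\Psi(y)|\le2^{-\ell-1},\qquad\sum_i|\lambda_i|\le2^{C\sqrt{\nu\ell}}.
$$

*Proof.* Rescale so that $y_0=1$, and list the smaller points as $y_1>y_2>\cdots$. Then $y_i\le e^{-i/\nu}$ and $t_i:=1-y_i\ge i/(\nu+i)$. Define the polynomial $Q_m$ of degree $m-1$ by

$$
Q_m(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2.
$$

It satisfies $Q_m(0)=1$ and $0\le Q_m(t)\le\min\{1,1/(m^2t)\}$ on $(0,1]$. For $m\ge2$ it vanishes at $\sin^2(\pi/m)$.

For the points with $1\le i\le\ell$, put $m_i=\lceil\pi/\sqrt{t_i}\rceil$ and $s_i=\sin^2(\pi/m_i)/t_i\le1$. With $m=\lceil4\sqrt{\nu/\ell}\rceil$, set

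$$
V(y)=y\,Q_m(1-y)^{\ell+2}\prod_{i\le\ell}Q_{m_i}\big(s_i(1-y)\big).
$$

Then $V(1)=1$, $0\le V\le1$ on $[0,1]$, and $V(y_i)=0$ for $1\le i\le\ell$. Since $t_i\ge i/(2\nu)$ for these $i$, the degree $g$ of $V$ is $O(\sqrt{\nu\ell})$.

For $i>\ell$ we have $Q_m(t_i)\le\ell/(8\min\{i,\nu\})\le1/8$. Therefore

$$
\sum_{i>\ell}V(y_i)\le8^{-\ell}\frac{\ell^2}{64}\Big(\sum_{i>\ell}i^{-2}+\nu^{-2}\sum_{i\ge1}e^{-i/\nu}\Big)\le\frac{8^{-\ell}\ell}{32}\le2^{-\ell-1}.
$$

Now put $o_i=1+i/(2g)$ for $0\le i\le2g$, and

$$
\Psi(y)=y^{g+1}V(y)\prod_{i=0}^{2g}\frac{1+o_i}{y+o_i}.
$$

For $0<y\le1$, each factor of the product is at most $2/(1+y)\le y^{-1/2}$. So $0\le\Psi\le V$ there, and $\Psi(1)=1$.

The function $\Psi(y)/y$ is a proper rational function with distinct linear factors in its denominator, so partial fractions give the required form. The extremal property of Chebyshev polynomials gives $|V(-o_i)|\le10^g$. The residues therefore satisfy

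$$
|\lambda_i|\le2^g\,10^g\,3^{2g+1}\frac{(2g)^{2g}}{i!\,(2g-i)!}.
$$

The last fractions sum to at most $(2e)^{2g}$, so $\sum_i|\lambda_i|\le2^{Cg}$. ∎

**Lemma 6 (Cauchy inversion).** *For every $z\in\mathbb R^\Gamma$, $\;\|z\|_\infty\le4k\,e^{\pi^2\nu}\max_{r\in\Gamma}|F_z(y_r)|$.*

*Proof.* Put $\beta_r=\prod_{l\ne r}|y_r-y_l|/(y_r+y_l)$. By the separation of the logarithms,

$$
-\ln\beta_r\le2\sum_{i\ge1}\ln\coth\frac i{2\nu}\le4\nu\int_0^\infty\ln\coth t\,dt=\frac{\pi^2\nu}2.
$$

Fix $r$. Partial fractions give

$$
\frac{y\prod_{l\ne r}(y-y_l)}{\prod_l(y+y_l)}=\sum_l\lambda_l\frac y{y_l+y},\qquad|\lambda_l|=\frac{2y_l}{(y_l+y_r)\beta_l}\le\frac2{\beta_l}.
$$

The left side vanishes at $y_l$ for $l\ne r$ and has modulus $\beta_r/2$ at $y_r$. Thus $|z_r|\beta_r/2=|\sum_l\lambda_lF_z(y_l)|$, and the bound follows. ∎

**Theorem 3, lower bounds.** Write $f_{\rm det}(p)$ and $f_{\rm ran}(p)$ for the right sides of (3) and (4). Replacing $p$ by $C_3p$ multiplies each by at most $C_3^3$. It therefore suffices to show, for all $p\ge1$, that accuracy $C_3p$ requires $\gtrsim f_{\rm det}(p)$ or $\gtrsim f_{\rm ran}(p)$ bits, respectively. We may then take $p_0=C_3$.

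*Randomized predictors.* Choose

$$
\ell=\lfloor\min\{p,\log(2T/d^3)\}\rfloor\ge1,\qquad n=p^2/\ell,\qquad R=2^{\ell-1}.
$$

Then $Rd^3\le T$, so the hard histories and their continuations are $(T,D)$-bounded. Also $\ell\le\nu$ and $\nu\ell\lesssim p^2$.

Apply Lemma 5 at each point of $Y=\{y_r:r\in\Gamma\}$, and let $\mathcal O$ be the set of all the resulting points $o_i$. Then $\mathcal O\subset[\omega2^{-p},2]$ and $|\mathcal O|\le2^{Cp}$. For distinct count vectors $z,z'$, use the function $\Psi$ at the largest $y_r$ with $z_r\ne z_r'$. It gives

$$
\Big|\sum_i\lambda_i(F_z-F_{z'})(o_i)\Big|=\Big|\sum_r(z_r-z_r')\Psi(y_r)\Big|\ge1-R\,2^{-\ell-1}\ge\frac12.
$$

Hence $\max_{\mathcal O}|F_z-F_{z'}|\ge2^{-Cp}$.

Fix one history for each $z$, and decode by choosing the vector whose function is nearest to $\widehat F$ in the maximum norm on $\mathcal O$. Since $R\le2^p$, Markov's inequality, a union bound and (7) with $C_2$ large show that each $z$ is decoded with probability at least $3/4$. The decoder sees only the memory and its own coins, so the success probabilities sum over $z$ to at most $W$. Thus $W\ge\frac34(R+1)^k$, and Lemma 3 gives

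$$
\log W\ge\frac{k\ell}4\gtrsim p^2\min\{p,\log(1+d^2\ell/p^2)\}.
$$

As $d^2\ell\ge\frac12\min\{H,pd^2\}$, this is $\gtrsim f_{\rm ran}(p)$.

*Deterministic predictors.* If $\log T\le40p$, then $B\asymp p^2$ and $H\lesssim pd^2$. So $f_{\rm det}(p)\lesssim f_{\rm ran}(p)$, and the randomized bound applies.

Now let $\log T>40p$. Build the hard histories with $d_1=\min\{d,\lfloor T^{1/4}\rfloor\}$ in place of $d$, with $n=p$, and with $R=2\lfloor T^{1/4}/2\rfloor$. Again $Rd_1^3\le T$. For a deterministic predictor, (7) holds without the expectation. By Lemma 6, with $C_2$ large, any two histories that end in the same memory value satisfy

$$
\|z-z'\|_\infty\le R/(4k). \tag{8}
$$

We finish with the potential argument of Wang (2024). For each memory value reachable after $t$ rounds, take the smallest box $\prod_r[\mathrm{lo}_r,\mathrm{hi}_r]$ containing the count vectors of the prefixes that lead to it. There are at most $W$ boxes in each round. By the cut property, the translate of such a box by any vector in $\{0,1\}^\Gamma$ lies in a box of round $t+1$.

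Let $X=\{0,\dots,R/2\}^\Gamma$. For $t\ge R/2$, every $x\in X$ lies in a box of round $t$. Let $\phi_t(x)\ge0$ be the maximum of $\sum_r(\mathrm{hi}_r-x_r)$ over those boxes. Translation by zero shows that $\phi_{t+1}(x)\ge\phi_t(x)$. If $x$ is not the lower corner of a maximizing box, then $x_r>\mathrm{lo}_r$ for some $r$. The translate of that box by the $r$-th unit vector still contains $x$, so $\phi_{t+1}(x)\ge\phi_t(x)+1$.

At most $W$ points are lower corners in any round, and (8) gives $\phi_R\le R/4$. Hence

$$
\frac R2\,(|X|-W)\le\sum_{x\in X}\phi_R(x)\le\frac R4\,|X|.
$$

So $W\ge\frac12(R/2+1)^k$. By Lemma 3 and $B\asymp p\log T$,

$$
\log W\gtrsim k\log T\gtrsim B\min\{p,\log(1+d_1^2/p)\}.
$$

If $d_1=d$, the right side is at least $f_{\rm det}(p)$, because $H/B\le d^2/p$. Otherwise $d_1\ge2^{9p}$, so the minimum equals $p$ and the same conclusion holds. ∎
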